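# A GLASS TRANSITION AT SAMPLE SIZE $s(\log p)^{3/2}$ FOR SPIKE-AND-SLAB POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spike-and-slab posterior of a linear model with $n$ observations, $p$ random regressors and a fixed $s$-sparse parameter, with no condition on the signal strength. This posterior contracts as soon as $n\gtrsim s\log p$. We show that its stability is governed by the larger sample size $s(\log p)^{3/2}$, which we locate up to powers of $\log\log p$. Above it, for every signal, a stochastic forward-backward algorithm started from the lasso samples the posterior in $p^{o(1)}$ iterations. Below it, there are signals for which the posterior is chaotic. Refreshing a fraction $O(\log(p)/n)$ of the noise variance moves the vector of inclusion probabilities by a squared distance of at least order $s/\sqrt{\log p}$, and no polynomial of degree $o(s/\log\log p)$ in the response approximates this vector more accurately. When $n\asymp s\log p$, both errors are of order $s$.

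## 1. Introduction

Consider the estimation of a sparse vector $\theta_\star\in\mathbb R^p$ from $Z=X\theta_\star+\varepsilon$, where $\varepsilon\sim N(0,I_n)$. We scale the columns of $X\in\mathbb R^{n\times p}$ to unit length and write $\ell(\theta)=-\frac12\|Z-X\theta\|^2$. Under the spike-and-slab prior (Mitchell and Beauchamp (1988)) the coefficients are independent. Each is zero with probability $1-q$, and otherwise has density $\frac\rho2e^{-\rho|y|}$. The posterior is
$$\Pi(d\theta|Z)\propto e^{\ell(\theta)}\prod_{j=1}^p\mu(d\theta_j),\qquad \mu(dy)=\mathrm{Dirac}_0(dy)+e^{-a^2/2-\rho|y|}\frac{dy}{\sqrt{2\pi}},\tag{1}$$
where $a>0$ is defined by $e^{-a^2/2}=\frac{q}{1-q}\frac\rho2\sqrt{2\pi}$. The number $a$ is of order $\sqrt{\log p}$ and acts as a selection threshold. For random designs, $\Pi$ contracts once $n\gtrsim s\log p$, where $s$ is the sparsity (Castillo et al. (2015)).

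Computational guarantees have required more. Atchadé and Bhattacharyya (2018) replace (1) by its forward-backward envelope and bound the mixing time of a sampler for it. Their bound grows exponentially with $s^2$ and with a coherence parameter of $X$. It assumes that all nonzero coefficients are far above the threshold, and they single out the removal of this assumption as a difficulty. Signal conditions also appear in Yang et al. (2016) and Atchadé (2021). Montanari and Wu (2024) need $n$ proportional to $p$. Kumar et al. (2025) allow any signal-to-noise ratio when $\theta_\star$ is drawn from the prior and $n\gtrsim s^3\,\mathrm{polylog}(p)$, and ask how far the sample size can be lowered. Kumar et al. (2026) pursue this with down-up walks on sparse sets.

We ask what it costs to drop the signal condition when $\theta_\star$ is fixed.

### 1.1. Main contributions

The cost is a factor $\sqrt{\log p}$ in the sample size, in the following sense.

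Suppose that $n\gtrsim s(\log p)^{3/2}(\log\log p)^2$. Theorem 7 shows that, for every $s$-sparse signal, a stochastic forward-backward iteration samples $\Pi$ itself in $p^{o(1)}$ steps, each of cost $O(s^2)$. A spectral condition in the style of Eldan et al. (2022), even applied on the true support, would require $n\gtrsim s\log^2p$. We go below this level because the noise leaves only about $s/\sqrt{\log p}$ variables undecided, so that only the coherence of sets of that size matters.

Suppose instead that $s\log p\lesssim n\lesssim s(\log p)^{3/2}/\log\log p$. Theorem 3 shows that, for signals at the threshold, the inclusion probabilities are chaotic functions of the data. No stable algorithm and no low-degree polynomial can compute them, although the lasso estimates $\theta_\star$ at the usual rate. Hence the exponent $3/2$ is sharp for these classes of methods. We do not prove a lower bound against all polynomial-time algorithms.

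The transition is an analogue of the de Almeida and Thouless (1978) line for spin glasses. Toninelli (2002) proved symmetry breaking beyond that line, and El Alaoui et al. (2022) used chaos to rule out stable samplers. In our problem the effective temperature and field vary with $p$, and we give a direct finite-sample argument. On the positive side, the use of small submatrices of the interaction in a strong field is shared with Bandeira et al. (2026), Kumar et al. (2026) and Paliy and Sohn (2026).

### 1.2. Outline of the paper

Section 2 states the phase transition, with proofs in Appendices A and B. Section 3 presents the sampler and its mixing time, with proofs in Section 4.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. The support of $\theta$ is $\delta$, viewed as a set or as a binary vector, and $\triangle$ is the symmetric difference. For a symmetric matrix $R$, $R_D$ is the principal submatrix on $D$, and
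$$\mathcal C_m(R)=\max_{|D|\le2m}\|R_D\|.$$
The positive constants $c,C$ may change from line to line and depend only on the exponent $u$ in H2 below. A *universal* constant does not depend on $u$. All statements about $\Pi$ are for $p$ larger than a constant depending only on $u$.

## 2. Stability properties of $\Pi$

We work under two assumptions.

**H1.** The columns $X_j$ are independent, uniform on the unit sphere of $\mathbb R^n$, and independent of $\varepsilon$. The vector $\theta_\star$ is deterministic and is supported in a set $S$ of size $s$, with $\log^2p\le s\le p$.

**H2.** We have $1/p\le\rho\le1$ and $q=p^{-1-u}$ for a fixed $u\ge u_0$, where $u_0$ is a large universal constant.

**Remark 1.** H1 describes a Gaussian design with normalized columns, and $s$ is only an upper bound on the sparsity. In our scaling, Atchadé and Bhattacharyya (2018) take $\rho=4/\sqrt{\log p}$, and their mixing theorem also takes $u$ large. Under H2, $2u\log p\le a^2\le2(u+2)\log p$. □

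Let $\mathcal G$ be the set of $\theta$ such that, for every $j$:

- $\theta_j=0$ if $|\theta_{\star j}|\le a/2$;
- $\theta_j\ne0$ if $|\theta_{\star j}|\ge3a/2$;
- $|\theta_j-\theta_{\star j}|\le a/8$ if $\theta_j\neq0$.

**Proposition 2.** *Assume H1-H2 and $n\ge Cs\log p$. Then $\mathbb E\,\Pi(\mathcal G^c|Z)\le p^{-10}$.*

*Proof.* See Appendix A. □

### 2.1. A phase transition for the inclusion probabilities

Let $\mathsf P(Z)=(\Pi(\theta_j\ne0|Z))_{j\le p}$. With $\varepsilon'$ an independent copy of $\varepsilon$, set
$$Z'=X\theta_\star+\sqrt{1-\tau^2}\,\varepsilon+\tau\varepsilon',\qquad\tau^2=a^2/n .$$
Thus $Z'$ has the law of $Z$, and $\|Z-Z'\|^2$ is of order $\log p$, whereas $\|\varepsilon\|^2$ is of order $n$. Define
$$\mathcal I=\mathbb E\|\mathsf P(Z)-\mathsf P(Z')\|^2,\qquad\mathcal M_d=\inf_f\mathbb E\|\mathsf P(Z)-f(Z)\|^2.$$
The infimum is over polynomial maps of degree at most $d$, whose coefficients may depend arbitrarily on $X$ and $\theta_\star$.

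**Theorem 3.** *Assume H1-H2.*

*(1) Suppose that*
$$n\ge Cs(\log p)^{3/2}(\log\log p)^2.\tag{2}$$
*Then for every $\theta_\star$ and every $d\ge1$,*
$$\mathcal I\le1,\qquad\mathcal M_d\le1+\frac{Cs\sqrt{\log p}\,\log\log p}{d}.$$

*(2) Suppose that*
$$Cs\log p\le n\le\frac{cs(\log p)^{3/2}}{\log\log p},\tag{3}$$
*and that $\theta_{\star j}=a$ for all $j\in S$. Put $\eta=a^2s/n$ and $\bar\eta=\eta/\log(e/\eta)$, so that $\bar\eta\ge1/\sqrt{\log p}$. Then*
$$\mathcal I\ge cs\bar\eta,\qquad\mathcal M_d\ge cs\bar\eta\quad\text{for all }d\le\frac{cs}{\log(e/\eta)},\qquad\mathbb E\|\mathrm{Cov}_\Pi(\theta)\|\ge\frac{cs}{\log(e/\eta)}.$$

*Proof.* See Appendix B. □

**Remark 4.** In part (2) the expected total posterior variance of $\delta$ is of order $s/\sqrt{\log p}$, by (13) below. So when $n\asymp s\log p$, the perturbation moves the posterior by much more than its own spread. By Jensen's inequality, exact posterior draws of $\delta$ given $Z$ and given $Z'$ differ on average in at least $\mathcal I$ coordinates, under any coupling. This is the sense in which no sampler is stable. For polynomials, accuracy $o(s/\sqrt{\log p})$ is reached at degree $\log^2p$ under (2), and needs degree at least $cs/\log\log p$ under (3). □

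**Remark 5.** The following heuristic, which is not used in the proofs, explains the exponent. The noise changes the log-odds of a borderline variable by about $a$, so about $s/a$ variables remain undecided. Two of them interact with strength $a^2/\sqrt n$ and a random sign. Their interaction matrix then has norm about $a^2\sqrt{s/(an)}$, which is small exactly when $n\gg sa^3$. □

## 3. Markov chain Monte Carlo computation

### 3.1. A forward-backward sampler for $\Pi$

The sampler works on a screened set $J$ of variables and a region $\mathcal R\subset\mathbb R^J$, both defined below. We identify $\mathbb R^J$ with the vectors supported in $J$. Put
$$R=X'X-I,\qquad\gamma=\frac1{1+2\|R_J\|},\qquad M=\gamma^{-1}I-X_J'X_J=2\|R_J\|I-R_J.$$

**Algorithm 1.** Given $\theta^{(t)}\in\mathbb R^J$:

1. Draw $y\sim N\big(\theta^{(t)}+\gamma\nabla_J\ell(\theta^{(t)}),\ \gamma^2M\big)$.
2. Draw $\theta^{(t+1)}$ from the law proportional to $\mathbf 1_{\mathcal R}(\theta)\,e^{-\|\theta-y\|^2/2\gamma}\prod_{j\in J}\mu(d\theta_j)$.

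This is a two-block Gibbs sampler whose invariant law is $\Pi$ conditioned on $\mathcal R$. The auxiliary variable can be written $y=\phi+\gamma\nabla_J\ell(\phi)$ with $\phi\sim N(\theta,M^{-1})$. The marginal density of $\phi$ is proportional to
$$\int_{\mathcal R}\exp\Big(\ell(\phi)+\langle\nabla\ell(\phi),\theta-\phi\rangle-\frac{\|\theta-\phi\|^2}{2\gamma}\Big)\prod_j\mu(d\theta_j).$$
This is the forward-backward envelope with its minimization replaced by an integral. The augmentation is equivalent to that of Ghosh and Clyde (2011); see also Montanari and Wu (2024).

#### 3.1.1. Initialization

Let $\hat\theta$ maximize $\ell(\theta)-20\sqrt{\log p}\,\|\theta\|_1$, and set
$$J=\{j:|\hat\theta_j|\ge a/4\},\quad B=\{j\in J:|\hat\theta_j|<2a\},\quad I_j=[\hat\theta_j-a/4,\ \hat\theta_j+a/4].$$
Take $\theta^{(0)}=\hat\theta_J$. From this point, run coordinate ascent over $\mathbb R^J$ on
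$$U(\theta)=\ell(\theta)-\rho\|\theta\|_1-\tfrac{a^2}2\|\theta\|_0,$$
making only updates that gain more than $1/a$, until none is left. Call the result $\tilde\theta$. Put $\delta^{(0)}=\mathrm{supp}(\tilde\theta)\cap B$ and $k=\lceil10^4s\log(a)/a\rceil$. Then
$$\mathcal R=\big\{\theta\in\mathbb R^J:\ J\setminus B\subseteq\delta,\ \ \theta_j\in I_j\text{ for }j\in\delta,\ \ |(\delta\cap B)\triangle\delta^{(0)}|\le2k\big\}.$$
The sparsity need not be known, since one may take the largest $s\le p$ allowed by (2).

#### 3.1.2. Computational cost

After the lasso, forming $M^{1/2}$ costs $O(n|J|^2+|J|^3)$. In step 2 the indicators are independent Bernoulli variables conditioned on a count, so dynamic programming draws them exactly. The nonzero coefficients are then independent truncated normal variables. An iteration costs $O(|J|^2)$, and Lemma 11 shows that $|J|\le s$.

### 3.2. Mixing time under restricted coherence

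We first state a deterministic result in generic notation. Let $B\subseteq J$ be finite sets, $\delta^{(0)}\subseteq B$, $a\ge1$, and $m\ge1$ an integer. Let $R$ be symmetric with zero diagonal. Let $I_j$ be compact intervals, with $I_j\subseteq[-3a,3a]$ for $j\in B$. For convex functions $V_j:\mathbb R\to\mathbb R$, put $\nu_j(dy)=e^{-y^2/2-V_j(y)}\mathbf 1_{I_j}(y)dy$, and consider
$$\pi(d\theta)\propto e^{-\theta'R\theta/2}\,\mathbf 1\{|(\delta\cap B)\triangle\delta^{(0)}|\le m\}\prod_{j\in B}(\mathrm{Dirac}_0+\nu_j)(d\theta_j)\prod_{j\in J\setminus B}\nu_j(d\theta_j).\tag{4}$$
With $M=2\|R\|I-R$, let $P$ be the kernel that draws $Y\sim N(M^{1/2}\theta,I)$ and then redraws $\theta$ from its conditional law given $Y$.

**Theorem 6.** *There are universal constants $c_0,C_0$ such that, if $a^2\mathcal C_m(R)\le c_0$ and $a\|R\|\le c_0$, then $\|\mathrm{Cov}_\pi(\theta)\|\le C_0a^2$, and for every law $\nu$,*
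$$\mathrm{KL}(\nu P|\pi)\le\big(1-e^{-3C_0a^2\|R\|}\big)\mathrm{KL}(\nu|\pi).$$

*Proof.* See Section 4.1. □

### 3.3. Application to the posterior $\Pi$

**Theorem 7.** *Assume H1-H2 and (2). With probability at least $1-p^{-4}$ over $(X,Z)$, the following holds. The coordinate ascent stops after at most $Csa^3$ updates, $\Pi(\mathcal R^c|Z)\le2p^{-5}$, and the iterates of Algorithm 1 satisfy*
$$\big\|\mathrm{Law}(\theta^{(t)})-\Pi(\cdot|Z)\big\|_{\rm tv}\le p^{-4}\qquad\text{for all }t\ge C\log(p)\,\exp\Big(C\log(p)\sqrt{s/n}\Big).$$

*Proof.* See Section 4.2. □

Under (2) the exponential factor is at most $\exp((\log p)^{1/4})$. The covariance bound behind this result is of order $\log p$. By Theorem 3(2), the covariance can be of order $s/\log\log p$ or more under (3).

## 4. Proofs of Theorem 6 and Theorem 7

### 4.1. Proof of Theorem 6

Constants in this subsection are universal. Write $N(x)=\|x\|+\|x\|_1/\sqrt m$.

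**Lemma 8.** *For symmetric $R$, we have $|x'Ry|\le\mathcal C_m(R)N(x)N(y)$ and $\sum_{i,j}R_{ij}^2|x_ix_j|\le\mathcal C_m(R)^2N(x)^2$.*

*Proof.* Cut $x$ into blocks of $m$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $N(x)$. Doing the same for $y$ gives the first bound. For the second, apply the first to $(R_{ij}^2)$, whose principal submatrices of size at most $2m$ have row sums at most $\mathcal C_m(R)^2$. □

The next lemma uses the trickle-down argument of Oppenheim (2018) and a local-to-global step as in Alev and Lau (2020).

**Lemma 9.** *Let $D$ be a random subset of $B$ with probabilities $W(D)$, positive exactly when $|D|\le m$. For $|D|\le m-2$ and distinct $i,j\notin D$, put*
$$\Psi_{ij}=\frac{W(D+i+j)W(D)}{W(D+i)W(D+j)}-1,\qquad\Psi_{ii}=0.$$
*Suppose that always $|\Psi_{ij}|\le0.01$ and $x'\Psi x\le0.01(\|x\|^2+\|x\|_1^2/m)$. Then for every $f$,*
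$$\mathrm{Var}f(D)\le C\,\mathbb E\sum_{j\in D}(f(D)-f(D-j))^2.$$

*Proof.* Place the elements of $D$ at random in $K=4m$ slots and fill the other slots with a blank $0$. The resulting exchangeable tuple $(O_1,\dots,O_K)$ has probabilities proportional to $W(D)(K-|D|)!$. After conditioning on $i$ slots, the joint law of two free slots defines a reversible kernel. It is irreducible, because every value communicates with the blank. Let $\lambda_i\ge0$ be the least upper bound on the second eigenvalues of all these kernels.

Condition on $K-2$ slots with content $D$. If $|D|=m$, the kernel has one state. If $|D|=m-1$, its quadratic form vanishes on the functions that vanish at the blank, so its second eigenvalue is at most $0$. Otherwise put $r_0=K-|D|-1\ge3m$ and $r_i=W(D+i)/W(D)$. The pairs $(0,0)$, $(0,i)$ and $(i,j)$ with $i\ne j$ have weights $r_0^2+r_0$, $r_0r_i$ and $r_ir_j(1+\Psi_{ij})$.

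Take $h$ with $r_0h_0+\sum_ir_ih_i=0$. Write $x_0=r_0h_0$, $x=(r_ih_i)_{i\neq0}$ and $\Sigma=|x_0|+\|x\|_1$, so that $|x_0|\le\Sigma/2$. The quadratic form of $h$ for these weights is
$$x_0^2/r_0+x'\Psi x-\|x\|^2\le\big(\tfrac1{12}+0.01\big)\Sigma^2/m-0.99\|x\|^2.$$
By Cauchy-Schwarz, the squared norm of $h$ for the row sums of the weights is at least $0.99(\Sigma^2-\|x\|^2)$. The ratio is at most $1/(8m)$ on a hyperplane, so $\lambda_{K-2}\le1/(2K)$.

Now condition on $i\le K-3$ slots, and let $h$ be a normalized eigenfunction with eigenvalue $\lambda\in(0,1)$. Conditioning on one more slot and decomposing the covariance gives $\lambda\le\lambda^2+\lambda_{i+1}(1-\lambda^2)$. Hence $\lambda_i\le\lambda_{i+1}/(1-\lambda_{i+1})$, and $\lambda_i\le1/K$ for all $i$.

Finally let $f_i=\mathbb E[f|O_1,\dots,O_i]$ and $e_i=\mathbb E(f_i-f_{i-1})^2$. Given the first $i-1$ slots, write $f_i-f_{i-1}=h(O_i)$. By symmetry,
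$$2e_i=\mathbb E\big[(f_{i+1}-f_{i-1})(h(O_i)+h(O_{i+1}))\big]\le\sqrt{e_i+e_{i+1}}\,\sqrt{2(1+1/K)e_i}.$$
So $e_{i+1}\ge\frac{K-1}{K+1}e_i$ and $\mathrm{Var}f\le CKe_K$. To conclude, note that
$$e_K\le\mathbb E(f(D)-f(D\setminus\{O_K\}))^2=\frac1K\,\mathbb E\sum_{j\in D}(f(D)-f(D-j))^2.\qquad□$$

*The covariance bound.* Let $W_\delta$ be the unnormalized mass of the model $\delta$ in (4), and $\mathbb E_\delta$ the expectation given $\delta$. Given $\delta$, the law of $\theta$ is $\frac12$-strongly log-concave on a box. Hence $\mathrm{Var}_\delta F\le2\mathbb E_\delta\|\nabla F\|^2$ (Brascamp and Lieb (1976)).

For $i\in B$, let $\delta^i$ be $\delta$ with the status of $i$ flipped. Put $\sigma_i=1$ if $i\notin\delta$, and $\sigma_i=-1$ otherwise. With $t_i=(R\theta)_i$, which does not depend on $\theta_i$, define
$$\varphi_i(t)=\log\int e^{-ty}\nu_i(dy),\qquad\chi_i=\frac{e^{\sigma_i\varphi_i(t_i)}}{\mathbb E_\delta e^{\sigma_i\varphi_i(t_i)}},\qquad\beta_i=\sigma_i\varphi_i'(t_i).$$
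Note that $|\varphi_i'|\le3a$ and $0\le\varphi_i''\le9a^2$. Obtain $\theta^i$ from $\theta$ by setting the $i$-th coordinate to zero if $i\in\delta$, and by drawing it from the law proportional to $e^{-t_iy}\nu_i(dy)$ otherwise. Integrating out that coordinate gives
$$W_{\delta^i}/W_\delta=\mathbb E_\delta e^{\sigma_i\varphi_i(t_i)},\qquad\mathbb E_{\delta^i}F=\mathbb E_\delta[\chi_iF(\theta^i)].\tag{5}$$
Let $\alpha_i=\mathbb E[\theta^i_i-\theta_i|\theta]$, so that $|\alpha_i|\le3a$.

The Brascamp-Lieb inequality gives $\mathrm{Var}_\delta(\sum x_i\chi_i)\le18a^2\|R\|^2\sum x_i^2\,\mathbb E_\delta\chi_i^2$. Taking $x$ to be a coordinate vector shows that $\mathbb E_\delta\chi_i^2\le2$. Therefore
$$\mathrm{Var}_\delta\Big(\sum_ix_i\chi_i\Big)\le36c_0^2\|x\|^2.\tag{6}$$

We apply Lemma 9 to $D=(\delta\cap B)\triangle\delta^{(0)}$. By (5), $1+\Psi_{ij}=\mathbb E_\delta[\chi_i(\theta)\chi_j(\theta^i)]$. Since $a^2|R_{ij}|\le c_0$, a Taylor expansion gives
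$$\chi_j(\theta^i)=\chi_j(\theta)\big(1+R_{ij}(\theta^i_i-\theta_i)\beta_j+O(a^4R_{ij}^2)\big).$$
Thus, for $i\neq j$,
$$\Psi_{ij}=\mathrm{Cov}_\delta(\chi_i,\chi_j)+R_{ij}\,\mathbb E_\delta[\chi_i\alpha_i\,\chi_j\beta_j]+O(a^4R_{ij}^2).$$
In particular $|\Psi_{ij}|\le Cc_0$. By Minkowski's inequality, $\mathbb E_\delta N((x_i\chi_i)_i)^2\le2N(x)^2$. So (6) and Lemma 8 give $x'\Psi x\le Cc_0N(x)^2$, and Lemma 9 applies if $c_0$ is small.

For a unit vector $v$, put $f(\delta)=\mathbb E_\delta\langle v,\theta\rangle$. By (5),
$$f(\delta^j)-f(\delta)=\mathrm{Cov}_\delta(\chi_j,\langle v,\theta\rangle)+v_j\,\mathbb E_\delta[\chi_j\alpha_j].$$
By (6), the squares of these differences sum to at most $Ca^2$. Hence $\mathrm{Var}_\pi\langle v,\theta\rangle\le2+\mathrm{Var}f\le C_0a^2$.

*The entropy contraction.* We follow the localization method of Chen and Eldan (2022). Let $Y_t=tM^{1/2}\theta+\mathsf B_t$, where $\mathsf B$ is a Brownian motion. Let $\pi_t$ and $\nu_t$ be the conditional laws of $\theta$ given $Y_t$ under the priors $\pi$ and $\nu$.

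For $t\le1$, every exponential tilt of $\pi_t$ has the form (4) with $(1-t)R$ in place of $R$. Its covariance therefore has norm at most $C_0a^2$. So $\pi_t$ is sub-Gaussian with this variance proxy, and the variational formula for the entropy gives
$$\|\mathrm{mean}(\nu_t)-\mathrm{mean}(\pi_t)\|^2\le2C_0a^2\,\mathrm{KL}(\nu_t|\pi_t).$$
Put $e(t)=\mathbb E_\nu\mathrm{KL}(\nu_t|\pi_t)$, and assume $e(0)<\infty$. By the chain rule and Girsanov's formula, the divergence between the two laws of $Y_t$ equals
$$e(0)-e(t)=\frac12\int_0^t\mathbb E_\nu\big\|M^{1/2}(\mathrm{mean}(\nu_r)-\mathrm{mean}(\pi_r))\big\|^2dr.$$
Since $\|M\|\le3\|R\|$, we get $e'\ge-3C_0a^2\|R\|e$. Data processing gives $\mathrm{KL}(\nu P|\pi)\le e(0)-e(1)$, and the theorem follows. □

### 4.2. Proof of Theorem 7

Recall that $R=X'X-I$. We use the standard bound $\mathbb Ee^{\langle X_j,r\rangle}\le e^{\|r\|^2/2n}$ for fixed $r$.

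**Lemma 10.** *Assume H1 and $n\ge Cs\log p$. There is an event $\mathcal E$ of probability at least $1-p^{-14}$ on which $\|X'\varepsilon\|_\infty\le6\sqrt{\log p}$, $\|\varepsilon\|\le\frac32\sqrt n$, and, with universal constants,*
$$\|R_D\|\le C\sqrt{\frac{|D|\log(es/|D|)+\log p}{n}}\ \ (D\subseteq S),\qquad|v'Rv|\le\frac{\|v\|^2}4+\frac{C\log p}n\|v\|_1^2\ \ (v\in\mathbb R^p).\tag{7}$$
*In particular $\|R_S\|\le C\sqrt{s/n}\le\frac12$ on $\mathcal E$.*

*Proof.* The bounds on $\varepsilon$ are Gaussian tail bounds. For fixed $D$ and $|D|+t\le n$, we have $\mathbb P(\|R_D\|>C\sqrt{(|D|+t)/n})\le2e^{-t}$ (Vershynin (2012), Theorem 5.58). A union bound gives the first part of (7). It also gives $\mathcal C_m(R)\le\frac18$ for $m=\lfloor cn/\log p\rfloor$, and Lemma 8 then gives the second part. □

**Lemma 11.** *Assume H1-H2 and $n\ge Cs\log p$. With probability at least $1-p^{-13}$, $\hat\theta$ is supported in $S$ and $\|\hat\theta-\theta_\star\|_\infty\le64\sqrt{\log p}\le a/16$.*

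*Proof.* We use a primal-dual witness as in Wainwright (2009). Let $\bar\theta$ solve the lasso restricted to $S$. For $j\in S$, let $\bar\theta^j$ solve it with the $j$-th coordinate also fixed at $\theta_{\star j}$. For $j\notin S$, put $\bar\theta^j=\bar\theta$.

The residual $r_j=Z-X\bar\theta^j$ is independent of $X_j$. On $\mathcal E$, the optimality conditions give $\|r_j-\varepsilon\|\le C\sqrt{s\log p}$, so $\|r_j\|\le2\sqrt n$. With the stated probability we therefore have $|\langle X_j,r_j\rangle|\le12\sqrt{\log p}$ for all $j$.

For $j\notin S$ this is strict dual feasibility, so $\hat\theta=\bar\theta$. For $j\in S$, the restricted objective has a supergradient of norm at most $32\sqrt{\log p}$ at $\bar\theta^j$. It is $\frac12$-strongly concave, so $\|\bar\theta-\bar\theta^j\|\le64\sqrt{\log p}$. □

In the rest of this section, (2) holds, vectors lie in $\mathbb R^S$, and $R$ means $R_S$. Put
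$$b=X_S'Z,\qquad T(\theta)=b-R\theta,\qquad\psi(t,y)=ty-\tfrac12y^2-\rho|y|-\tfrac{a^2}2\mathbf 1_{y\ne0}.$$
For all $\theta$ and $\vartheta$,
$$U(\vartheta)-U(\theta)=\sum_j\big[\psi(T_j(\theta),\vartheta_j)-\psi(T_j(\theta),\theta_j)\big]-\tfrac12(\vartheta-\theta)'R(\vartheta-\theta).\tag{8}$$

Let $h=a^{-1/2}$ and $\mathbb G=\{0,\pm a\}\cup\{y:|y|\ge a+2h\}$. Let $\theta^\circ$ maximize $U$ over $\mathbb G^S$, and call its support $\delta^\circ$. Define
$$\zeta_j=\mathrm{sign}(T_j(\theta^\circ))\,(|T_j(\theta^\circ)|-\rho)_+,\qquad\kappa_j=\big||\zeta_j|-a\big|,\qquad\Gamma(D)=a\sum_{j\in D}\kappa_j.$$
For $y\ne0$,
$$\psi(T_j(\theta^\circ),y)\le\tfrac12(\zeta_j^2-a^2)-\tfrac12(y-\zeta_j)^2,\tag{9}$$
with equality if $y\zeta_j>0$. Since $R$ has zero diagonal, $\theta_j^\circ$ maximizes $\psi(T_j(\theta^\circ),\cdot)$ over $\mathbb G$. It follows that:

- $|\zeta_j|\le a$ for $j\notin\delta^\circ$;
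- $|\zeta_j|\ge a$ and $|\theta_j^\circ-\zeta_j|\le h$ for $j\in\delta^\circ$;
- $\theta_j^\circ\in\{0,\pm a\}$ whenever $\kappa_j<h$.

The next lemma says that few margins $\kappa_j$ are small. It is a multivariate form of the isolation lemma (Mulmuley et al. (1987); Beier and Vöcking (2006)).

**Lemma 12.** *With probability at least $1-p^{-13}$, every $D\subseteq S$ with $|D|\ge k$ satisfies*
$$\Gamma(D)\ge25|D|\log a\qquad\text{and}\qquad a^2|D|\,\|R_D\|\le\Gamma(D)/10.$$

*Proof.* Fix $X$ satisfying (7), a set $A\subseteq S$ of size $m$, and $r<h$. Condition on $b_{S\setminus A}$. Then $b_A$ is Gaussian with covariance at least $\frac12I$, so its density is at most $1$.

If $\kappa_j\le r$ for all $j\in A$, then $\theta_A^\circ\in\{0,\pm a\}^A$. For each of these $3^m$ patterns, the maximizer over the remaining coordinates does not depend on $b_A$. It is almost surely unique, because it is a subgradient of the maximum, which is a convex function of $b_{S\setminus A}$. So, for a given pattern, $T_A(\theta^\circ)-b_A$ is a fixed vector, and each $b_j$ with $j\in A$ is confined to a set of length $4r$. Hence
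$$\mathbb P(\kappa_j\le r\text{ for all }j\in A\,|\,X)\le(12r)^m.$$

Take $r=\min(m/s,h)/100$, and sum over $A$ and over $m\ge k/2$. The total is at most $\sum_{m\ge k/2}3^{-m}\le p^{-14}$, because $k\ge c(\log p)^{3/2}$. Outside this event, let $|D|\ge k$ and $\omega=|D|/s$. Using $m=\lceil|D|/2\rceil$, we find
$$\Gamma(D)\ge a|D|\min(\omega,h)/400.$$
This gives the first claim. By (7) and (2),
$$a\|R_D\|\le\frac{Ch}{\log a}\sqrt{\omega\log(e/\omega)}.$$
This is $o(\min(\omega,h))$, uniformly in $\omega\in[h^2,1]$, which gives the second claim. □

**Lemma 13.** *On the events of Lemmas 10-12, the coordinate ascent stops after at most $Csa^3$ updates, $|\mathrm{supp}(\tilde\theta)\triangle\delta^\circ|<k$, and*
$$\Pi(\delta\subseteq S,\ |\delta\triangle\delta^\circ|\ge k\,|\,Z)\le e^{-k}.$$

*Proof.* For $\theta\in\mathbb R^S$ let $D=\delta\triangle\delta^\circ$. Write $\theta-\theta^\circ=v+w$, where $v$ is the restriction of $\theta-\theta^\circ$ to $D$, clipped to $[-a,a]$. Define
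$$L_j(y)=\psi(T_j(\theta^\circ),\theta_j^\circ)-\psi(T_j(\theta^\circ),y),\quad L=\sum_jL_j(\theta_j),\quad Q=(\theta-\theta^\circ)'R(\theta-\theta^\circ).$$
We claim that $L_j(\theta_j)\ge\frac a2\kappa_j\mathbf 1_{j\in D}+\frac14w_j^2-h^2$. This follows from (9), case by case:

- If only $\theta_j$ is nonzero, then $L_j\ge\frac a2\kappa_j+\frac12(|\theta_j|-a)_+^2$.
- If only $\theta_j^\circ$ is nonzero, then $L_j\ge a\kappa_j+\frac12(\kappa_j^2-h^2)$ and $|w_j|\le\kappa_j+h$.
- If both are nonzero, then $L_j\ge\frac12((\theta_j-\zeta_j)^2-h^2)$ and $|w_j|\le|\theta_j-\zeta_j|+h$.

Moreover $2|v'Rw|\le|D|+a^2\|R\|^2\|w\|^2$, and $a^2\|R\|^2+\|R\|\le1/a$ by (2). So for $|D|\ge k$,
$$L\ge\frac{\Gamma(D)}2+\frac{\|w\|^2}4-\frac sa,\qquad|Q|\le\frac{\Gamma(D)}{10}+|D|+\frac{\|w\|^2}a.\tag{10}$$

*The ascent.* On $\mathcal E$, with $\Delta=\theta-\theta_\star$,
$$-Csa^2-C\|\Delta\|^2\le U(\theta)-U(\theta_\star)\le Csa^2-\|\Delta\|^2/8.$$
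Since $\|\theta^{(0)}-\theta_\star\|_\infty\le a/2$, there are at most $Csa^3$ updates, and $\tilde\Delta=\tilde\theta-\theta_\star$ satisfies $\|\tilde\Delta\|^2\le Csa^2$.

At $\tilde\theta$, a coordinate in $J$ can gain at most $1/a$. For $j\in S\setminus J$ we have $|T_j(\tilde\theta)|\le a/2+|(R\tilde\Delta)_j|$, so its gain is at most $2(R\tilde\Delta)_j^2$. The gains over $S$ therefore sum to at most $Cs/a$. Writing (8) at $\theta^\circ$ and at $\tilde\theta$ and adding, we get $L\le Cs/a+|Q|$ at $\theta=\tilde\theta$. By (10) and Lemma 12, this is impossible if $|D|\ge k$.

*The posterior.* Up to a common factor, the model $\delta$ has mass $\int e^{-L-Q/2}$, the integral being over $\theta_\delta$ for the measure $\prod d\theta_j/\sqrt{2\pi}$. For $j\in\delta^\circ$ and $y\neq0$,
$$\tfrac12(y-\zeta_j)^2-h^2\le L_j(y)\le\tfrac12(y-\zeta_j)^2+2|y-\zeta_j|.$$
Hence $z_j=\int e^{-L_j}$ lies in $[c,C]$, and $\int e^{-(1-2/a)L_j}\le e^{C/a}z_j$. By Jensen's inequality, the mass of $\delta^\circ$ is at least $e^{-C\|R\|s}\prod_{j\in\delta^\circ}z_j$.

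If $|D|\ge k$, then (10) bounds the mass of $\delta$ by
$$e^{\Gamma(D)/20+|D|/2+s/a}\int e^{-(1-2/a)L}.$$
This integral factorizes, and each $j\in D$ contributes at most $Ce^{-a\kappa_j/4}$. The ratio of the two masses is thus at most $C^{|D|}e^{Cs/a-\Gamma(D)/5}\le a^{-4|D|}$. There are at most $a^m$ sets $D$ of size $m\ge k$, and summing proves the claim. □

We can now prove Theorem 7. By Proposition 2 and Markov's inequality, with probability at least $1-p^{-4}$ the events above hold and $\Pi(\mathcal G^c|Z)\le p^{-5}$. By Lemmas 11 and 13, every $\theta\in\mathcal G$ with $|\delta\triangle\delta^\circ|<k$ lies in $\mathcal R$. Hence $\Pi(\mathcal R^c|Z)\le2p^{-5}$.

The posterior conditioned on $\mathcal R$ has the form (4) with $m=2k$, and Algorithm 1 is the kernel $P$. By (7),
$$a^2\mathcal C_{2k}(R_J)\le C\sqrt{sa^3\log^2(a)/n}.$$
So Theorem 6 applies once the constant in (2) is large. By convexity of the divergence and data processing, the divergence after one iteration is at most $\frac12\|M\|\sup_{\theta\in\mathcal R}\|\theta-\theta^{(0)}\|^2\le Csa^2$. Since $a^2\|R_J\|\le C\log(p)\sqrt{s/n}$, Theorem 6 and Pinsker's inequality complete the proof. □

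## Appendix A. Proof of Proposition 2

Write $\Delta=\theta-\theta_\star$ and $\bar\rho=6\sqrt{\log p}$. We normalize the posterior weight as
$$\exp\big(\langle\varepsilon,X\Delta\rangle-\tfrac12\|X\Delta\|^2+\rho\|\theta_\star\|_1\big)\prod_j\mu(d\theta_j).$$

**Part one: contraction.** This step follows Castillo et al. (2015). Fix $X$ satisfying (7). Restricting to $\delta=S$ and $\|\Delta\|_\infty\le1$, and using Jensen's inequality, shows that the total weight is at least $e^{-sa^2/2-Cs}$.

Let $\lambda=\rho/(2\bar\rho)$. On $\mathcal E$ we have $\langle\varepsilon,X\Delta\rangle\le(1-\lambda)\langle\varepsilon,X\Delta\rangle+\frac\rho2\|\Delta\|_1$. Also $\|\theta_\star\|_1-\|\theta\|_1\le2\|\Delta_S\|_1-\|\Delta\|_1$. After integration over $\varepsilon$, the exponent, including the Laplace factors, is at most
$$2\rho\|\Delta_S\|_1-\tfrac\rho2\|\Delta\|_1-\tfrac\lambda2\|X\Delta\|^2\le8\bar\rho s-\tfrac\rho4\|\Delta\|_1.$$
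The last inequality is clear if $\|\Delta\|_1\ge8\|\Delta_S\|_1$. Otherwise (7) gives $\|X\Delta\|^2\ge\|\Delta\|^2/2$, and we maximize over $\|\Delta\|$. Integrating over $\theta$ gives $\mathbb E[\mathbf 1_{\mathcal E}\Pi(\delta|Z)]\le e^{sa^2}(8q)^{|\delta|}$. So the models with $|\delta|>5s$ have total expected mass at most $p^{-s}$ on $\mathcal E$.

If $|\delta|\le5s$, then on $\mathcal E$ the exponent is at most
$$2\bar\rho\sqrt{6s}\,\|\Delta\|-\tfrac14\|\Delta\|^2-\tfrac\rho4\|\Delta\|_1.$$
Hence, within these models, the set $\{\|\Delta\|^2\ge Csa^2\}$ has posterior mass at most $p^{-s}$. Let $\mathcal K_j=\{\theta:\|X_{-j}\Delta_{-j}\|^2\le n/2000\}$. By (7) and $n\ge Cs\log p$,
$$\mathbb E\,\Pi\Big(\bigcup_j\mathcal K_j^c\,\Big|\,Z\Big)\le2p^{-14}.$$

**Part two: a single coordinate.** Given $\mathcal K_j$, the posterior law of $y=\Delta_j$ is proportional to
$$e^{\langle X_j,\varepsilon\rangle y-y^2/2}\,\langle e^{-yW}\rangle\,\mu(\theta_{\star j}+dy),\qquad W=\langle X_j,X_{-j}\Delta_{-j}\rangle.$$
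Here the bracket $\langle\cdot\rangle$ averages over $\theta_{-j}$ under a law that is carried by $\mathcal K_j$ and does not depend on $X_j$. By sub-Gaussianity, $\mathbb E\langle e^{500W^2}\rangle\le2$. So $\langle e^{500W^2}\rangle\le p^{15}$ with probability at least $1-2p^{-15}$.

On this event, $|yW|\le y^2/2000+500W^2$ and Jensen's inequality give
$$|\log\langle e^{-yW}\rangle|\le y^2/2000+15\log p.$$
Take $u_0$ large. On $\mathcal E$, up to a common factor, the atom then has weight $e^{-y^2/2+r(y)}$ at $y=-\theta_{\star j}$, and the slab has density $e^{-a^2/2-y^2/2+r(y)}/\sqrt{2\pi}$, where $|r(y)|\le(y^2+a^2)/1000$.

The total slab weight is within a factor $e^{a^2/500}$ of $e^{-a^2/2}$. Comparing weights, each of the three conditions that define $\mathcal G$ fails at $j$ with conditional probability at most $e^{-a^2/300}\le p^{-15}$. A union bound over $j$ finishes the proof. □

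## Appendix B. Proof of Theorem 3

### B.1. Some preliminary results

Let $\Pi_{\mathcal G}$ be the posterior conditioned on $\mathcal G$, and $\mathsf P_{\mathcal G}$ its vector of inclusion probabilities. By Proposition 2, $\mathbb E\|\mathsf P-\mathsf P_{\mathcal G}\|^2\le p^{-9}$. It thus suffices to bound $\mathcal I$ and $\mathcal M_d$ for $\mathsf P_{\mathcal G}$, and we use the same symbols for these quantities.

Given $X$, expand $\mathsf P_{\mathcal G}$ in Hermite polynomials of $\varepsilon$. Let $w_i$ be the expected squared norm of the part of degree $i$. Then
$$\sum_iw_i\le s,\qquad\mathcal M_d=\sum_{i>d}w_i,\qquad\mathcal I=2\sum_iw_i\big(1-(1-\tau^2)^{i/2}\big)\le2\sum_iw_i\min(1,i\tau^2).\tag{11}$$
The Jacobian of $\mathsf P_{\mathcal G}$ is $\mathrm{Cov}(\delta,\theta)X'$, where covariances are under $\Pi_{\mathcal G}$. Therefore
$$\sum_iiw_i\le\mathbb E\big[\|X_S\|^2\,\mathrm{tr\,Cov}(\delta)\,\|\mathrm{Cov}(\theta)\|\big].\tag{12}$$
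The integrand is always at most $Ca^2s^3$.

*Proof of part (1).* On the event of Theorem 7, $\Pi_{\mathcal G}$ is within $Cp^{-5}$ in total variation of the posterior conditioned on $\mathcal R$. Both laws live on a set of diameter $Ca\sqrt s$. Hence $\mathrm{tr\,Cov}(\delta)\le2k+1$, and $\|\mathrm{Cov}(\theta)\|\le Ca^2$ by Theorem 6. So $\sum iw_i\le Ca^2k$. By (11), $\mathcal M_d\le Ca^2k/d$ and $\mathcal I\le Ca^4k/n=o(1)$. □

From now on we are in the setting of part (2). By the choice of constants in (3), $\eta$ is as small and $a\bar\eta$ as large as we wish. Note that $s/n=\eta/a^2$.

For $m\in\{s,s+1\}$, take $m$ independent uniform columns, with Gram matrix $G$. Let $\xi$ be the vector of their inner products with $\varepsilon$. The *system of size $m$* is the law
$$\propto\ e^{\langle\xi,\Delta\rangle-\Delta'G\Delta/2}\prod_{j\le m}\nu(d\Delta_j),\qquad\nu(dy)=\mathrm{Dirac}_{-a}(dy)+e^{-a^2/2-\rho(a+y)}\mathbf 1_{|y|\le a/8}\frac{dy}{\sqrt{2\pi}}.$$
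We write $\langle\cdot\rangle$ for its expectation, and $\delta_j=\mathbf 1\{\Delta_j\ne-a\}$. For $m=s$ this is the law of $(\theta-\theta_\star)_S$ under $\Pi_{\mathcal G}$. The first bound in (7) holds for $G-I$ at both sizes.

We single out the last coordinate. Let $G_0$ and $\xi_0$ refer to the other coordinates, and put $g=(G_{jm})_{j<m}$. Let $F(\xi_0)$ be the log normalizing constant of the system formed by the other coordinates. It is convex, and $\|\nabla F\|\le a\sqrt s$. The law of $\Delta_m$ is proportional to
$$e^{\xi_my-y^2/2+f(y)}\,\nu(dy),\qquad f(y)=F(\xi_0-yg)-F(\xi_0).$$
Given $\Delta_m=y$, the other coordinates follow their own system with field $\xi_0-yg$.

Given $(G_0,\xi_0)$, the vector $G_0^{-1/2}g$ is distributed as the first $m-1$ coordinates of a uniform unit vector in $\mathbb R^n$. This law is within $Cs/n$ of $N(0,I/n)$ in total variation (Diaconis and Freedman (1987)). We write $\bar{\mathbb E}$ for the expectation in which $g$ is replaced by a $N(0,G_0/n)$ vector.

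Let $\mathcal F$ be generated by the columns and $\xi_0$. Let $\mathsf p=\langle\delta_m\rangle$, and let $\mathsf h$ be the density of $\Delta_m$ given $\delta_m=1$. Put $\Lambda=\sup_{|y|\le a}|f'(y)|$, and define
$$\mathcal A=\{\Lambda\le1\},\qquad\mathcal B=\{|g'G_0^{-1}\xi_0|\le1,\ \ g'G_0^{-1}g\le\tfrac12\}.$$

**Lemma 14.**

*(i) $\mathbb P(\mathcal B^c)\le3s/n$ and $\bar{\mathbb E}\Lambda^4\le C\eta^2$. In particular $\mathbb P(\mathcal A^c)\le C\eta^2+Cs/n$.*

*(ii) On $\mathcal B$, $\mathbb E[\mathsf p(1-\mathsf p)|\mathcal F]\le C/a$. On $\mathcal A\cap\mathcal B$,*
$$\mathbb E[\mathsf p(1-\mathsf p)|\mathcal F]\ge c/a,\qquad\mathbb E[\mathsf p(1-\mathsf p)\mathsf h(y)|\mathcal F]\le Ce^{-cy^2}/a.$$

*(iii) $\mathbb E\langle\delta_m\Delta_m^2\rangle\le C$.*

*Proof.* (i) Both $(g'G_0^{-1}\xi_0)^2$ and $g'G_0^{-1}g$ have mean $(m-1)/n$, so Markov's inequality bounds $\mathbb P(\mathcal B^c)$. By convexity, $\Lambda=\max_\pm|f'(\pm a)|$. Put $\zeta=\xi_0+yg$. Under $\bar{\mathbb E}$ and given $G_0$,
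$$g=\frac y{n+y^2}\,\zeta+g^\perp,$$
where $g^\perp$ is centered Gaussian, independent of $\zeta$, with covariance at most $G_0/n$. We have $f'(-y)=-\langle g,\nabla F(\zeta)\rangle$ and $\mathbb E\|G_0\|^2\le C$. So for $|y|=a$, the $L^4$ norm of $f'(-y)$ is at most $C(\eta+\sqrt\eta)$.

(ii) Given $\mathcal F$, $\xi_m$ is normal with mean $g'G_0^{-1}\xi_0$ and variance $1-g'G_0^{-1}g$. Moreover,
$$\frac{\partial\mathsf p}{\partial\xi_m}=\mathsf p(1-\mathsf p)\int(a+y)\,\mathsf h(y)\,dy,$$
and the integral lies in $[7a/8,9a/8]$. This gives the first bound. The odds of inclusion are
$$\frac{\mathsf p}{1-\mathsf p}=e^{a(\xi_m-\rho)-f(-a)}\int_{|y|\le a/8}e^{(\xi_m-\rho)y-y^2/2+f(y)}\frac{dy}{\sqrt{2\pi}}.$$
On $\mathcal A$, they are at most $Ce^{-a}$ at $\xi_m=-2$ and at least $ce^a$ at $\xi_m=3$. So $\mathsf p$ increases by at least $\frac12$ on $[-2,3]$, which gives the second bound.

Now let $H=|\xi_m|+1+\Lambda$. The function $\log\mathsf h(y)+y^2/2$ is $H$-Lipschitz. Hence $\mathsf h(y)\le CH$ for $|y|\le4H$, and $\mathsf h(y)\le CHe^{-y^2/4}$ otherwise. On $\mathcal A\cap\mathcal B$, the conditional density of $\xi_m$ is at most $Ce^{-cH^2}$. Its product with $\mathsf h(y)$ is therefore at most $Ce^{-cy^2}$, which gives the third bound.

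(iii) The same bounds on $\mathsf h$ give $\langle\delta_m\Delta_m^2\rangle\le C\min(a^2,H^2)$. By (i), its mean is at most $C(1+\eta+a^2s/n)$. □

In particular, for both sizes,
$$c/a\le\mathbb E\,\mathsf p(1-\mathsf p)\le C/a.\tag{13}$$

### B.2. Proof of part (2)

Take $m=s+1$, and let $\Delta,\Delta'$ be two independent draws from the same system. Put $D=\delta\triangle\delta'$ and $\omega=|D|/m$. By (13), $\mathbb E\langle\omega\rangle\asymp1/a$. The key point is that much of this mean comes from pairs at a far larger distance.

**Lemma 15.** $\mathbb E\langle\omega^2\rangle\ge c\bar\eta/a$.

*Proof.* We estimate $\mathcal S=-\frac12\mathbb E\langle(\Delta-\Delta')'(G-I)(\Delta-\Delta')\rangle$ in two ways.

*Lower bound.* The conditional mean of $-\sum_{j<m}G_{jm}\Delta_j$ given $\Delta_m=y$ is $f'(y)$. By exchangeability and the monotonicity of $f'$,
$$\mathcal S=m\,\mathbb E\,\mathrm{Cov}(\Delta_m,f'(\Delta_m))\ge\frac{ma}2\,\mathbb E[\mathsf p(1-\mathsf p)\Theta],\qquad\Theta=f'(-a/2)-f'(-a)\in[0,2\Lambda].$$
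The variable $\Theta$ is $\mathcal F$-measurable, so Lemma 14 gives
$$\mathcal S\ge cs\,\mathbb E[\Theta\mathbf 1_{\mathcal A\cap\mathcal B}]\ge cs\,\big(\bar{\mathbb E}\Theta-C\eta^2-Cs/n\big).$$

The function $\Phi(r)=\mathbb E[F(r\xi_0)-F(0)]$ is even and convex, so $r\Phi'(r)$ is nondecreasing for $r\ge0$. The decomposition of $g$ in the proof of Lemma 14 gives
$$-\bar{\mathbb E}f'(-y)=\frac y{n+y^2}\,r_y\Phi'(r_y),\qquad r_y=\sqrt{1+y^2/n}.$$
Hence $\bar{\mathbb E}\Theta\ge\frac a{4n}\Phi'(1)$. By Gaussian integration by parts, $\Phi'(1)=\mathbb E\,\mathrm{tr}(G_0\,\mathrm{Cov}(\Delta))$ in the system of size $s$. We have $G_0\succeq\frac12I$ with probability at least $1-p^{-14}$, and $\mathrm{Var}(\Delta_j)\ge\frac{a^2}2\mathrm{Var}(\delta_j)$. So (13) gives $\Phi'(1)\ge csa$. Thus $\bar{\mathbb E}\Theta\ge c\eta$, and $\mathcal S\ge cs\eta$.

*Upper bound.* Write $\Delta-\Delta'=a(\delta-\delta')+w$. By Lemma 14(iii), $\mathbb E\langle\|w\|^2\rangle\le Cs$. Put $\upsilon(\omega)=\sqrt{\omega\log(e/\omega)}$. By (7), (13) and Cauchy-Schwarz,
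$$\mathcal S\le Csa\sqrt\eta\ \mathbb E\langle\omega\,\upsilon(\omega)\rangle+\frac{Csa^2}{\sqrt n}+Cs\sqrt{\eta/a}+1.$$
The second term comes from the $\log p$ in (7), the third covers all terms containing $w$, and the last covers the failure of (7). Since $\sqrt n/s\to0$ and $a\eta$ is large, these three terms together are less than half of the lower bound.

We conclude that $\mathbb E\langle\omega\,\upsilon(\omega)\rangle\ge c\sqrt\eta\,\mathbb E\langle\omega\rangle$. The function $\upsilon$ is concave and increasing on $[0,1]$. Jensen's inequality under the law biased by $\omega$ gives $\upsilon\big(\mathbb E\langle\omega^2\rangle/\mathbb E\langle\omega\rangle\big)\ge c\sqrt\eta$. The ratio is therefore at least $c\bar\eta$. □

We now turn this into sensitivity to the noise. Let $\mathsf Q(\zeta)$ be the vector of inclusion probabilities of the system of size $s$ with Gram matrix $G_0$ and field $\zeta$. Put $v(\zeta)=\sum_j\mathsf Q_j(\zeta)(1-\mathsf Q_j(\zeta))$. The mean Hamming distance between independent draws at fields $\zeta$ and $\zeta'$ is
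$$\Xi(\zeta,\zeta')=\|\mathsf Q(\zeta)-\mathsf Q(\zeta')\|^2+v(\zeta)+v(\zeta')\le s.$$
By exchangeability, $\mathbb E\langle\omega^2\rangle=\mathbb E\langle\omega\mathbf 1_{m\in D}\rangle$. Conditioning on the last coordinate of both draws,
$$m\,\mathbb E\langle\omega^2\rangle=2\,\mathbb E\Big[\mathsf p(1-\mathsf p)\Big(1+\int\mathsf h(y)\,\Xi(\xi_0-yg,\ \xi_0+ag)\,dy\Big)\Big].$$
Lemmas 14 and 15 then give
$$cs\bar\eta\le C\int_{|y|\le a/8}e^{-cy^2}\,\bar{\mathbb E}\,\Xi(\xi_0-yg,\ \xi_0+ag)\,dy+C\big(1+s\eta^2+s\eta/a\big).$$

We also have $\bar{\mathbb E}\,v(\xi_0+yg)\le Cs/a$ for every $y$. This follows as in Lemma 14(ii), because when $G_0\succeq\frac12I$ each coordinate of the Gaussian vector $\xi_0+yg$ has conditional variance at least $\frac12$ given the others. Since $\eta$ is small and $a\bar\eta$ is large, the terms in $v$ and the last term above can be absorbed in the left side. By the triangle inequality, there is $y$ with $0<|y|\le a$ such that
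$$\bar{\mathbb E}\|\mathsf Q(\xi_0+yg)-\mathsf Q(\xi_0)\|^2\ge cs\bar\eta.\tag{14}$$

Put $t=|y|/\sqrt n\le\tau$. After multiplication by $G_0^{-1/2}$, the pair of fields in (14) is $(V,V+tV')$, with $V,V'$ independent standard Gaussian vectors. Compare its law with that of $(V,\sqrt{1-t^2}\,V+tV')$. Under the former, the log likelihood ratio is
$$r\langle V,V'\rangle+\tfrac12r^2\|V\|^2,\qquad r=\frac{1-\sqrt{1-t^2}}t\le\tau.$$
Its $L^4$ norm is at most $C\sqrt\eta$, so it exceeds $1$ with probability at most $C\eta^2$. The integrand in (14) is at most $s$. Hence (14) also holds for the second pair, with a smaller $c$.

The resulting expectation is the quantity $\mathcal I$ with $t$ in place of $\tau$. By (11) it increases with $t$, so $\mathcal I\ge cs\bar\eta$.

Next, (11) gives $\mathcal I\le2d\tau^2s+2\mathcal M_d=2d\eta+2\mathcal M_d$. This yields the bound on $\mathcal M_d$.

Finally, (11) and (12) give $\mathcal I\le C\eta\,\mathbb E\|\mathrm{Cov}_{\Pi_{\mathcal G}}(\theta)\|+1$. Since $\mathrm{Cov}_\Pi\succeq\Pi(\mathcal G|Z)\,\mathrm{Cov}_{\Pi_{\mathcal G}}$ and $\|\mathrm{Cov}_{\Pi_{\mathcal G}}\|\le Ca^2s$, the last claim follows from Proposition 2. □
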